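# The Adaptive Complexity of Maximizing a Submodular Function with Few Random Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how much randomness is needed to maximize a submodular function in parallel. The known $O(\log n)$-round algorithms for maximizing a monotone submodular function under a cardinality constraint draw large random sets and consume polynomially many random bits.

We show that polylogarithmically many bits suffice, with the optimal approximation and the optimal number of rounds. For every constant $\epsilon>0$:

- We give a $(1-1/e-\epsilon)$-approximation that uses $O(\frac{\log n}{\log\log n})$ rounds, $O(n\log^2 n)$ queries and $O(\log^{10}n)$ random bits.
- We obtain a *deterministic* algorithm with the same approximation and number of rounds that makes quasi-polynomially many queries. With this many queries, the adaptive complexity is $\Theta(\frac{\log n}{\log\log n})$ with or without randomness.

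The main tool is a *one-sided pseudorandom generator for submodular functions*. From a seed of polylogarithmic length, it produces a set whose expected value is nearly as large as that of a truly random set, for every monotone submodular function.

## 1 Introduction

We consider the problem of maximizing a monotone submodular function $f:2^N\to\mathbb R_{\ge0}$ over sets of size at most $k$, where $|N|=n$ and $f$ is given by a value oracle. The greedy algorithm is deterministic and achieves a $1-1/e$ approximation [NWF78], which is optimal with polynomially many queries [NW78], but it takes $k$ sequential steps. Balkanski and Singer [BS18] showed that random sampling reduces the number of steps exponentially. We study how much of that randomness is necessary.

### 1.1 Adaptivity and randomness

**Definition.** *An algorithm is $r$-**adaptive** if it submits its queries in $r$ batches, called rounds, each determined by its random bits and the answers to earlier batches. Its **seed length** is the total number of random bits it uses.*

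Running all seeds in parallel and keeping the best solution costs one additional round. Seed length $\sigma$ therefore gives a deterministic algorithm with $2^\sigma$ times as many queries.

### 1.2 The landscape of parallel submodular maximization

The main theorem of [BS18] gives a $(1/3-\epsilon)$-approximation in $O(\log n)$ rounds, and shows that $\Omega(\log n/\log\log n)$ rounds are necessary. The approximation was later improved to $1-1/e-\epsilon$, still with $O(\log n)$ rounds for constant $\epsilon$ [BRS19a, EN19, CQ19, FMZ19]. The algorithm of [FMZ19] makes only $O(n)$ queries in expectation. Li, Liu and Vondrák [LLV20] proved that the number of rounds must grow polynomially in $1/\epsilon$. All these algorithms sample large random sets, either directly or to evaluate the multilinear extension. Derandomizations of other submodular algorithms, such as [BF16, BF24], are sequential.

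The usual ways of saving randomness do not apply here. Pairwise independent sets can have far smaller value than independent ones, even for matroid rank functions [DKP24]. Nor can one fix a random list of sets in advance, because the matroids of Balcan and Harvey [BH11] can have very low rank on every set in such a list, even one of quasi-polynomial length.

*Does parallel submodular maximization require polynomially many random bits?*

### 1.3 Main result

We show that it does not.

**Theorem.** *For every constant $\epsilon>0$, there is an $O(\frac{\log n}{\log\log n})$-adaptive algorithm with seed length $O(\log^{10}n)$ that makes $O(n\log^2n)$ queries and obtains a $(1-1/e-\epsilon)$-approximation with probability $1-o(1)$. There is a deterministic algorithm with the same adaptivity and approximation that makes $2^{O(\log^{10}n)}$ queries.*

Both algorithms use an optimal number of rounds, because the construction of [BS18], with different parameters, withstands many more queries.

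**Theorem.** *An algorithm that makes at most $2^{n^{1/3}}$ queries needs $\Omega(\frac{\log n}{\log\log n})$ rounds to obtain a $\frac1{\ln n}$-approximation with constant probability.*

| | Approximation | Rounds | Random bits | Queries |
|---|---|---|---|---|
| [NWF78] | $1-1/e$ | $k$ | $0$ | $O(nk)$ |
| [BS18] | $1/3-\epsilon$ | $O(\log n)$ | $\mathrm{poly}(n)$ | $\mathrm{poly}(n)$ |
| [FMZ19] | $1-1/e-\epsilon$ | $O(\log n)$ | $\mathrm{poly}(n)$ | $O(n)$ |
| This paper | $1-1/e-\epsilon$ | $O(\frac{\log n}{\log\log n})$ | $\mathrm{polylog}(n)$ | $O(n\log^2n)$ |
| This paper | $1-1/e-\epsilon$ | $O(\frac{\log n}{\log\log n})$ | $0$ | $2^{\mathrm{polylog}(n)}$ |

Table 1: Guarantees for constant $\epsilon$.

We leave open whether a deterministic algorithm can achieve this number of rounds with polynomially many queries.

### 1.4 Pseudorandom sampling: one distribution for all submodular functions

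Let $U(p)$ denote the random set that contains each element independently with probability $p$. For $p=2^{-j}\ge1/\mathrm{poly}(n)$, we use $\mathrm{poly}(\log n,1/\epsilon)$ bits to construct a random set $Q$ with the same marginal probabilities as $U(p)$ such that
$$\mathbb E[f(Q)]\ge(1-\epsilon)\,\mathbb E[f(U(p))]$$
for every nonnegative monotone submodular $f$ (Theorem 1). The construction is explicit, makes no queries and relies on no computational assumption. Its seed length cannot be reduced to $O(\log n)$ (Proposition 4).

### 1.5 Technical overview

**The sampler.** We name the elements by bit strings. An argument of Razborov [Raz92] on submodular complexity measures shows that fixing one random bit of the name gives a weak substitute for a uniformly random set. We amplify this weak guarantee with a random formula, in the spirit of Valiant's construction for majority [Val84]. The key observation is that an if-then-else gate preserves the guarantee for all submodular functions, even though the gate is not monotone.

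A one-sided guarantee on values does not control marginal contributions, which are differences of values. To control them, we take a union of pseudorandom sets at geometrically decreasing densities and compare each density with the next.

**The algorithm.** We combine descending thresholds [BV14], selection by marginal contribution to a prefix [BRS19b, BBS20], and iterative reweighting in the style of Clarkson [Cla95]. Each iteration multiplies by about $\sqrt{\ln n}$ the weight of every element that still contributes much to a sample. The sampler ensures that the total weight grows slowly, so no element can be reweighted more than $O(\log n/\log\log n)$ times.

### 1.6 Paper organization

Section 2 constructs the sampler and analyzes the algorithm. Section 3 contains the lower bounds, one of which is proved in Appendix A.

## 2 Polylogarithmically Many Bits Suffice for $O(\log n/\log\log n)$ Rounds

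We build the sampler from two primitives, *bit-sampling* and *switching*. A function $h$ is submodular if $h(S)+h(T)\ge h(S\cup T)+h(S\cap T)$ for all $S,T$. It is normalized if $h(\emptyset)=0$. We write $h_S(T)=h(S\cup T)-h(S)$.

In Sections 2.1–2.3 the ground set is $V=\{0,1\}^m$, where $m$ is a power of two. Smaller ground sets are padded with elements that do not affect the function. We compare random sets as follows.

**Definition.** *A random set $Q\subseteq V$ **dominates** a random variable $P\in[0,1]$, written $Q\succeq P$, if $\mathbb E[h(Q)]\ge\mathbb E[h(U(P))]$ for every submodular $h:2^V\to\mathbb R$. Here $U(P)$ is obtained by drawing $P$ and then including each element independently with probability $P$.*

Taking $h(S)=\pm\mathbb 1[a\in S]$ shows that $\Pr[a\in Q]=\mathbb E[P]$ for every $a$. Our goal is to dominate a random variable of small variance.

### 2.1 Bit-sampling

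The first primitive uses $1+\log_2m$ random bits.

> **Algorithm 1** Bit-Sampling
>
> Draw $i\in[m]$ and $b\in\{0,1\}$ uniformly at random.
> **return** $Q_0=\{a\in V:a_i=b\}$

Let $P_0$ equal $1/2$ with probability $1/m$, and otherwise be uniform on $\{0,1\}$. The proof of the next lemma is Razborov's argument [Raz92], stated in our terms.

**Lemma 1.** $Q_0\succeq P_0$.

*Proof.* Both $Q_0$ and $U(P_0)$ have expected size $|V|/2$. By subtracting an affine function of $|S|$, we may therefore assume that $h(\emptyset)=h(V)=0$. We must show that $\mathbb E[h(U(1/2))]\le m\,\mathbb E[h(Q_0)]$.

Let $U_i$ be uniform among the sets in which membership depends only on the first $i$ bits, and let $L_i=\{a:a_i=1\}$. If $S,S'$ are independent copies of $U_{i-1}$, then $U_i$ has the distribution of
$$(S\cap L_i)\cup(S'\cap\bar L_i)=(S\cup\bar L_i)\cap(S'\cup L_i).$$
The two sets on the left are disjoint, and the two on the right have union $V$. We apply submodularity to each expression and add the results. Since $S$ and $S'$ have the same distribution,
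$$\begin{aligned}2\,\mathbb E[h(U_i)]&\le\mathbb E\big[h(S\cap L_i)+h(S\cup L_i)+h(S\cap\bar L_i)+h(S\cup\bar L_i)\big]\\&\le2\,\mathbb E[h(U_{i-1})]+h(L_i)+h(\bar L_i).\end{aligned}$$
We have $\mathbb E[h(U_0)]=0$ and $U_m=U(1/2)$. Summing over $i$ gives the claim. □

### 2.2 Switching

The variable $P_0$ has nearly the largest possible variance. The second primitive reduces it. Define
$$\mathrm{Switch}(A,B,C)=(A\cap B)\cup(\bar A\cap C).$$

**Lemma 2.** *Let $A,B,C$ be independent random sets with $A\succeq P_A$, $B\succeq P_B$ and $C\succeq P_C$, and take $P_A,P_B,P_C$ independent. Then*
$$\mathrm{Switch}(A,B,C)\succeq P_AP_B+(1-P_A)P_C.$$

*Proof.* Fix a submodular $h$. For fixed $A$ and $C$, the map $B\mapsto\mathrm{Switch}(A,B,C)$ preserves unions and intersections, so its composition with $h$ is submodular. Replacing $B$ by $U(P_B)$ therefore does not increase the expectation of $h$. In the same way we then replace $C$ by $U(P_C)$.

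Now condition on $P_B=p$ and $P_C=q$. Draw independent uniform $\theta_a\in[0,1]$, and let $B'=\{a:\theta_a\le p\}$ and $C'=\{a:\theta_a\le q\}$. For fixed $A$, the switch reads only one of $B$ and $C$ at each element. Using $B',C'$ in their place thus leaves its distribution unchanged.

The sets $B'$ and $C'$ are nested, so
$$\mathrm{Switch}(A,B',C')=\begin{cases}C'\cup(A\cap B')&\text{if }p\ge q,\\ B'\cup(\bar A\cap C')&\text{if }p<q.\end{cases}$$
Complementing the argument of a submodular function preserves submodularity. Hence in both cases, for fixed $\theta$, the value of $h$ is a submodular function of $A$, and we may replace $A$ by $U(P_A)$.

Given $P_A,P_B,P_C$, the resulting set contains each element independently with probability $P_AP_B+(1-P_A)P_C$. □

For $d\ge1$, let $Q_d$ be the switch of three independent copies of $Q_{d-1}$. It uses $3^d(1+\log_2m)$ random bits.

**Lemma 3.** *The intersection of $j$ independent copies of $Q_d$ dominates a random variable $P$ with*
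$$\mathbb E[P]=2^{-j}\qquad\text{and}\qquad\mathbb E[P^2]\le4^{-j}\big(1+m(2/3)^d\big)^j.$$

*Proof.* By Lemmas 1 and 2, $Q_d\succeq P_d$, where $P_{d+1}=P_AP_B+(1-P_A)P_C$ for independent copies $P_A,P_B,P_C$ of $P_d$. Every $P_d$ has mean $1/2$. Let $u_d=4\operatorname{Var}(P_d)$, so that $u_0=1-1/m$. From
$$P_{d+1}-\tfrac12=P_A(P_B-\tfrac12)+(1-P_A)(P_C-\tfrac12)$$
we get $u_{d+1}=u_d\,\mathbb E[P_A^2+(1-P_A)^2]=u_d(1+u_d)/2$. Consequently,
$$\frac{u_{d+1}}{1-u_{d+1}}=\frac{1+u_d}{2+u_d}\cdot\frac{u_d}{1-u_d}\le\frac23\cdot\frac{u_d}{1-u_d},$$
and $u_d\le m(2/3)^d$.

By Lemma 2 with $C=\emptyset$ and $P_C=0$, the intersection dominates a product of $j$ independent copies of $P_d$. Each factor has second moment $(1+u_d)/4$. □

This already gives the generator.

**Theorem 1.** *For every $j\ge1$ and $\epsilon\in(0,1)$, there is a random set $Q\subseteq V$ with seed length $\mathrm{poly}(m,j,1/\epsilon)$ that contains each element with probability $p=2^{-j}$ and satisfies $\mathbb E[f(Q)]\ge(1-\epsilon)\mathbb E[f(U(p))]$ for every nonnegative monotone submodular $f$.*

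*Proof.* Apply Lemma 3 with the least $d$ such that $m(2/3)^d\le\epsilon^2/(2j)$. Then $\operatorname{Var}(P/p)\le e^{\epsilon^2/2}-1\le\epsilon^2$, so $\mathbb E|P/p-1|\le\epsilon$. The function $F(q)=\mathbb E[f(U(q))]$ is nonnegative, nondecreasing and concave [CCPV11]. Thus $F(P)\ge\min\{1,P/p\}F(p)$, and taking expectations concludes the proof. □

### 2.3 Multi-scale sampling: from values to marginal contributions

A truly random set either has high value or leaves the elements with low marginal contributions. Precisely, every normalized monotone submodular $g$ satisfies
$$\mathbb E[g(U)]\ \ge\ \mathbb E\Big[\sum_{a\in U}g_{U\setminus\{a\}}(a)\Big]\ \ge\ q\sum_{a\in V}\mathbb E[g_U(a)],\qquad U=U(q).\tag{1}$$
We now obtain this property from a short seed.

Fix a constant $\gamma\in(0,1)$ and set
$$J=3m,\qquad M=\lceil12(J+1)/\gamma\rceil,\qquad M'=\lceil2M/\gamma\rceil.$$
We assume that $m$ is large enough that $M+M'\le2^m$. Let $d$ be the least integer with $m(2/3)^d\le1/J$. For $0\le j\le J$, a *piece of level $j$* is an intersection of $j$ independent copies of $Q_d$.

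Per element, a piece is nearly as valuable as any random set of much larger density.

**Lemma 4.** *Let $Q$ be a piece of level $j$, and let $p=2^{-j}$. Let $Y$ be any random set that contains each element with probability at most $y$. For every normalized monotone submodular $g$,*
$$\frac{\mathbb E[g(Q)]}{p}\ge\Big(1-\frac{3p}{y}\Big)\frac{\mathbb E[g(Y)]}{y}.$$

*Proof.* Let $U=U(q)$ be independent of $Y$, with $q>0$. We have $g(Y)\le g(U)+\sum_{a\in Y}g_U(a)$. By (1), it follows that $\mathbb E[g(Y)]\le(1+y/q)\,\mathbb E[g(U)]$. Therefore
$$\mathbb E[g(U(q))]\ge\frac{q}{q+y}\,\mathbb E[g(Y)]\ge\Big(\frac qy-\frac{q^2}{y^2}\Big)\mathbb E[g(Y)],$$
which also holds for $q=0$. By Lemma 3, $Q\succeq P$ with $\mathbb E[P]=p$ and $\mathbb E[P^2]\le3p^2$. Substitute $q=P$ and take expectations. □

> **Algorithm 2** Multi-Scale-Sampling
>
> **Input:** a rate $x=(M+M')2^{-j_0}$, where $j_0\in\{0,\dots,J\}$
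>
> Independently draw $M'$ pieces of level $j_0$ and $M$ pieces of each level $j_0+1,\dots,J$.
> **return** the union $R$ of all the pieces

**Lemma 5.** *Multi-Scale-Sampling uses $O(m^{8.5})$ random bits. Its output $R$ contains each element with probability at most $x$. For every normalized monotone submodular $g$,*
$$\mathbb E[g(R)]\ge(1-\gamma)\,x\sum_{a\in V}\mathbb E[g_R(a)].$$

*Proof.* There are $O(m^2)$ pieces, each made of $O(m)$ copies of $Q_d$. Since $\log3/\log1.5<2.71$, each copy uses $O((mJ)^{2.71}\log m)$ bits, which gives the seed length. By a union bound, an element belongs to $R$ with probability at most $M'2^{-j_0}+M\sum_{j>j_0}2^{-j}\le x$.

Let $Z_j$ be the union of the pieces of levels at most $j$. Define
$$\delta_j=2^j\,\mathbb E[g_{Z_j}(Q)],$$
where $Q$ is a fresh piece of level $j$. Add the pieces one at a time, in order of level. By independence and submodularity, each piece of level $j$ contributes at least $2^{-j}\delta_j$ in expectation. Hence
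$$\mathbb E[g(R)]\ge M'2^{-j_0}\delta_{j_0}\qquad\text{and}\qquad\mathbb E[g_{Z_j}(Z_{j+1})]\ge M2^{-j-1}\delta_{j+1}.$$

For $j<J$, condition on $Z_j$ and apply Lemma 4 to $g_{Z_j}$. We take $Y$ to be the union of the pieces of level $j+1$, with $y=M2^{-j-1}$. This gives
$$\delta_j\ge(1-6/M)\,\delta_{j+1}.$$

For $j=J$, we take $Y$ to be a uniformly random singleton, with $y=2^{-m}$. Since $3\cdot2^{-2m}\le6/M$, this gives
$$\delta_J\ge(1-6/M)\sum_{a\in V}\mathbb E[g_R(a)].$$

The lemma follows because $(1-6/M)^{J+1}\ge1-\gamma/2$ and $M'2^{-j_0}\ge(1-\gamma/2)x$. □

### 2.4 Reweighted-Sampling: one threshold in $O(\log n/\log\log n)$ rounds

We return to the objective $f$ on $N$. Let $O$ be an optimal solution and $\mathrm{OPT}=f(O)$. We may assume that $f$ is normalized, that $\mathrm{OPT}>0$, and that $n$ is large. Fix a constant $\epsilon\in(0,1/2]$ and set
$$r=\Big\lceil\frac{8\ln n}{\ln\ln n}\Big\rceil,\qquad\beta=\big\lceil\sqrt{\ln n}\big\rceil,\qquad\ell=\Big\lceil\frac{4\ln r}{\epsilon}\Big\rceil,\qquad t=\frac{k}{\ell\ln r}.$$

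The algorithm maintains positive integer weights $w(a)$. Given weights of total $W=w(N)\le n^2$, it draws a *sample* as follows:

1. Let $m$ be the least power of two with $2^m\ge n^3$. Assign $w(a)$ points of $V=\{0,1\}^m$ to each element $a$, disjointly, and call them the *copies* of $a$.
2. Run Multi-Scale-Sampling with $\gamma=\epsilon/2$ and a rate $x$ such that $t/2<xW\le t$.
3. Return the elements that have a copy in the output.

Such a rate exists. Consecutive rates differ by a factor of two, the largest exceeds $1\ge t/W$, and the smallest is at most $2^{-2m}\le t/W$. A sample has expected size at most $t$.

> **Algorithm 3** Reweighted-Sampling
>
> **Input:** current solution $X$, threshold $\tau$
>
> Initialize $w(a)\leftarrow1$ for all $a\in N$.
>
> **for** $r$ iterations, as long as $|X|<k$ and $w(N)\le n^2$, **do**
>
> 1. Draw independent samples $R_1,\dots,R_\ell$. For $0\le j\le\ell$, let $C_j=X\cup R_1\cup\dots\cup R_j$.
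> 2. *First round.* For $0\le j\le\ell$, let $A_j=\{a:f_{C_j}(a)\ge\tau\}$ if $|R_1\cup\dots\cup R_j|\le k$, and let $A_j=\emptyset$ otherwise.
> 3. *Second round.* For $1\le j\le\ell$, list $B_j=R_j\cap A_{j-1}$ in a fixed order. Compute the *score* of each $a\in B_j$, which is its marginal contribution to the union of $C_{j-1}$ and the earlier elements of $B_j$.
> 4. Scan $B_1,\dots,B_\ell$ in order and add to $X$ each element of score at least $(1-\epsilon)\tau$, stopping if $|X|=k$.
> 5. Multiply $w(a)$ by $\beta$ for all $a\in A_\ell$.
>
> **return** $X$

By submodularity, $A_0\supseteq\dots\supseteq A_\ell$, and each added element increases $f(X)$ by at least its score. In the next two lemmas we assume that
$$\frac{\mathrm{OPT}}{16k}\le\tau\le\frac{\mathrm{OPT}}{k}.\tag{2}$$

#### 2.4.1 The total weight stays small

**Lemma 6.** *With probability $1-o(1)$, Reweighted-Sampling ends with $w(N)\le n^2$.*

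*Proof.* Condition on the state at the start of an iteration. Let $W=w(N)$ and $\alpha_j=\mathbb E[w(A_j)]/W$. Let $\Delta$ be the sum of all scores in this iteration that are at least $(1-\epsilon)\tau$, truncated at $2\,\mathrm{OPT}$.

Fix $j\ge1$ and condition further on $R_1,\dots,R_{j-1}$. For $S\subseteq V$, let $\pi(S)$ be the set of elements with a copy in $S$. The function
$$g(S)=\min\big\{f_{C_{j-1}}(\pi(S)\cap A_{j-1}),\ 2\,\mathrm{OPT}\big\}$$
is normalized, monotone and submodular. Let $S_j$ be the output of the sampler, so that $R_j=\pi(S_j)$.

Suppose that $a\in A_j$. Then $|B_j|\le k$, so $f_{C_{j-1}}(B_j)\le\mathrm{OPT}$. Moreover, $f_{C_{j-1}\cup B_j}(a)\ge f_{C_j}(a)\ge\tau$. Since $\tau\le\mathrm{OPT}$, every copy of $a$ has marginal contribution at least $\tau$ to $S_j$ under $g$. Lemma 5 therefore gives
$$\mathbb E[g(S_j)]\ge(1-\epsilon/2)\,x\tau\,\mathbb E[w(A_j)].$$

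On the other hand, the scores in $B_j$ sum to $f_{C_{j-1}}(B_j)$, so $g(S_j)\le\Delta+(1-\epsilon)\tau|B_j|$. We also have $\mathbb E|B_j|\le x\,w(A_{j-1})$. Averaging over $R_1,\dots,R_{j-1}$, we get
$$\mathbb E[\Delta]\ge\tau xW\big((1-\epsilon/2)\alpha_j-(1-\epsilon)\alpha_{j-1}\big).$$

If $\alpha_j\ge(1-\epsilon/4)\alpha_{j-1}$ for some $j$, then the right side is at least $\tau(t/2)(\epsilon/4)\alpha_\ell$. If there is no such $j$, then $\alpha_\ell\le(1-\epsilon/4)^\ell\le1/r$. In both cases,
$$\alpha_\ell\le\frac1r+\frac{8\,\mathbb E[\Delta]}{\epsilon\tau t}.$$

The iteration increases $\ln w(N)$ by at most $\beta\alpha_\ell$ in expectation. Every iteration except the last increases $f(X)$ by at least $\Delta$, so the values of $\Delta$ sum to at most $3\,\mathrm{OPT}$. By (2), the final weights satisfy
$$\mathbb E\Big[\ln\frac{w(N)}n\Big]\le\beta\Big(1+\frac{24\,\mathrm{OPT}}{\epsilon\tau t}\Big)=O(\beta\ln^2r)=o(\ln n).$$
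Markov's inequality concludes the proof. □

#### 2.4.2 The optimal elements fall below the threshold

**Lemma 7.** *With probability $1-o(1)$, the output $X^\star$ of Reweighted-Sampling satisfies $|X^\star|=k$ or $f(X^\star)\ge(1-\epsilon)\mathrm{OPT}-\tau k$.*

*Proof.* Consider an execution that ends with $|X^\star|<k$ and $w(N)\le n^2$. It runs all $r$ iterations and adds every element of score at least $(1-\epsilon)\tau$. Order $O$ arbitrarily, let $O_{<o}$ be the elements that precede $o$, and define the *excess*
$$e_o=\max\{0,\ f_{X^\star\cup O_{<o}}(o)-\tau\}.$$
Then $\mathrm{OPT}-f(X^\star)\le f_{X^\star}(O)\le\tau k+\sum_oe_o$. It suffices to show that $\sum_oe_o\le\epsilon\,\mathrm{OPT}$.

We claim that in every iteration, with $R=R_1\cup\dots\cup R_\ell$,
$$\sum_{o\in O\setminus A_\ell}e_o\le\frac{|R|}{k}\,\mathrm{OPT}.\tag{3}$$
If $|R|>k$, this holds because $\sum_oe_o\le\mathrm{OPT}$. Otherwise, each $o\notin A_\ell$ has $f_{X^\star\cup R\cup O_{<o}}(o)<\tau$, so adding $R$ lowers its marginal contribution by at least $e_o$. Summing these decreases over all of $O$ gives
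$$\sum_{o\in O\setminus A_\ell}e_o\le f_{X^\star}(O)-f_{X^\star\cup R}(O)\le f_{X^\star}(R).$$
Add $R$ to $X^\star$ in the order $B_1,\ R_1\setminus B_1,\ B_2,\ R_2\setminus B_2,\dots$ An element of $R_j$ that is not already present either lies outside $A_{j-1}$ or has score below $\tau$. In both cases it contributes less than $\tau$. Thus $f_{X^\star}(R)\le\tau|R|$, and (3) follows from (2).

No weight exceeds $n^2$, so each element belongs to $A_\ell$ in at most $2\ln n/\ln\beta\le r/2$ iterations. Let $T$ be the sum of $|R|$ over the iterations. Summing (3) gives
$$\frac r2\sum_oe_o\le\frac Tk\,\mathrm{OPT}.$$
Over all executions, $\mathbb E[T]\le r\ell t=rk/\ln r$. Hence $T\le\epsilon rk/2$ with probability $1-o(1)$. A union bound with Lemma 6 concludes the proof. □

### 2.5 The full algorithm

It remains to guess $\mathrm{OPT}$ and choose the thresholds.

> **Algorithm 4** Reweighted-Sampling-Full
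>
> Query all singletons and let $v_0=\max_af(\{a\})$.
>
> **for** each guess $v=v_0(1-\epsilon)^{-s}$, $0\le s\le\lceil(\ln k)/\epsilon\rceil$, in parallel and with the same seed, **do**
>
> 1. Initialize $X\leftarrow\emptyset$.
> 2. For $i=1,\dots,\lceil1/\epsilon\rceil$, set $X\leftarrow$ Reweighted-Sampling$(X,\tau_i)$, where $\tau_i=(1-\epsilon)^iv/k$.
>
> **return** the best of the resulting sets

**Theorem 2.** *For every constant $\epsilon\in(0,1/2]$, Reweighted-Sampling-Full obtains a $(1-1/e-O(\epsilon))$-approximation with probability $1-o(1)$. It uses $O(\frac{\log n}{\epsilon\log\log n})$ rounds, $O(n\log^2n)$ queries and $O(\log^{10}n)$ random bits. Running it on all seeds gives a deterministic algorithm with the same approximation and adaptivity that makes $2^{O(\log^{10}n)}$ queries.*

*Proof.* There are at most $2r\lceil1/\epsilon\rceil+2$ rounds. For each guess, the algorithm draws at most $\lceil1/\epsilon\rceil r\ell=O(\log n)$ samples. Each sample accounts for $O(n)$ queries and, by Lemma 5, for $O(\log^{8.5}n)$ fresh bits. There are $O(\log n)$ guesses and they share their bits, which gives the stated bounds.

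Since $v_0\le\mathrm{OPT}\le kv_0$, some guess satisfies $(1-\epsilon)\mathrm{OPT}\le v\le\mathrm{OPT}$. All its thresholds satisfy (2). With probability $1-o(1)$, the conclusion of Lemma 7 therefore holds in all of its calls.

Let $v'=(1-\epsilon)v$ and $\tau_0=v/k$. While $|X|<k$ during call $i$, we have $v'-f(X)\le\tau_{i-1}k$. This is immediate for $i=1$ and follows from Lemma 7 for $i>1$. Each added element thus increases $f(X)$ by at least
$$(1-\epsilon)\tau_i\ge\frac{(1-\epsilon)^2}{k}\big(v'-f(X)\big).$$
If $k$ elements are added, this gives $f(X)\ge(1-e^{-(1-\epsilon)^2})v'$. Otherwise, Lemma 7 for the last call gives $f(X)\ge v'-v/e$. Both bounds are $(1-1/e-O(\epsilon))\mathrm{OPT}$.

For large $n$, every instance has a successful seed, so the best output over all seeds has this value. □

## 3 Even Quasi-Polynomially Many Queries Need $\Omega(\log n/\log\log n)$ Rounds

The lower bound of [BS18] is stated for polynomially many queries, so it does not cover our deterministic algorithm. We verify that their layered construction does, with different parameters. We then show that generators cannot have logarithmic seed length.

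### 3.1 The layered construction

For large $n$, let
$$k=\lfloor\sqrt n\rfloor,\quad s=\Big\lfloor\frac k{\ln^2n}\Big\rfloor,\quad K=\lceil2k\ln n\rceil,\quad G=\Big\lceil\frac{6K}s\Big\rceil,\quad D=\Big\lfloor\frac{\ln n}{8\ln\ln n}\Big\rfloor.$$
Then $G\le\ln^4n$, so $kG^D\le n$. Fix $N_0\subseteq N$ of size $kG^D$. For $1\le i\le D$, let $N_i$ be a uniformly random subset of $N_{i-1}$ of size $kG^{D-i}$. Define
$$g(S)=\min\Big\{1,\ \frac1k\Big(|S\cap N_D|+\sum_{i=0}^{D-1}\min\{|S\cap(N_i\setminus N_{i+1})|,s\}\Big)\Big\},$$
and let $h(S)=\min\{1,|S|/K\}$ and $f=1-(1-g)(1-h)$.

Both $g$ and $h$ are monotone submodular. In the identity
$$f_S(a)=g_S(a)\,(1-h(S))+h_S(a)\,(1-g(S\cup\{a\})),$$
every factor is nonnegative and nonincreasing in $S$. Thus $f$ is monotone submodular, and $\mathrm{OPT}=f(N_D)=1$.

### 3.2 Each round reveals one layer

**Theorem 3.** *For every $(D-1)$-adaptive algorithm that makes at most $2^{n^{1/3}}$ queries, there is an instance on which it obtains a $\frac1{\ln n}$-approximation with probability $o(1)$.*

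*Proof.* Fix the random bits of the algorithm and treat its output as a query in round $D$. Call a query $S$ in round $i$ *typical* if $|S|\ge K$ or $|S\cap N_i|\le s$. In the first case, $f(S)=1$. In the second, the elements of $N_i$ contribute exactly $|S\cap N_i|$ to the count in $g$. So the value of a typical query is determined by $N_0,\dots,N_i$.

Consider the modified run in which atypical queries receive the answer $0$. By induction, its queries in round $i$ are determined by $N_0,\dots,N_{i-1}$. Each is therefore atypical with probability at most
$$\binom KsG^{-s}\le\Big(\frac{eK}{sG}\Big)^s\le2^{-s}.$$
By a union bound, all queries are typical with probability $1-o(1)$, in which case the modified run is the real run.

The output $S$ has size at most $k<K$, so $|S\cap N_D|\le s$ and
$$f(S)\le g(S)+h(S)\le\frac{(D+1)s}{k}+\frac kK<\frac1{\ln n}.$$
Averaging over the random bits yields a fixed hard instance. □

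### 3.3 Generators need more than logarithmic seed

**Proposition 4.** *For every large $n$, there is a $p=2^{-j}\ge1/n$ with the following property. Suppose that a random set $Q\subseteq[n]$ contains each element with probability at most $p$, and that $\mathbb E[f(Q)]\ge\frac12\mathbb E[f(U(p))]$ for every normalized monotone submodular $f$. Then $Q$ has seed length $\Omega(\log^2n/\log\log n)$.*

The proof, in Appendix A, turns Kolmogorov complexity into a submodular function that is small on all outputs of a short seed. Enumerating the seeds of a better generator therefore cannot, by itself, give a deterministic algorithm with polynomially many queries.

## References

[BBS20] A. Breuer, E. Balkanski, and Y. Singer. The FAST algorithm for submodular maximization. *ICML*, 2020.

[BF16] N. Buchbinder and M. Feldman. Deterministic algorithms for submodular maximization problems. *SODA*, 2016.

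[BF24] N. Buchbinder and M. Feldman. Deterministic algorithm and faster algorithm for submodular maximization subject to a matroid constraint. *FOCS*, 2024.

[BH11] M.-F. Balcan and N. Harvey. Learning submodular functions. *STOC*, 2011.

[BRS19a] E. Balkanski, A. Rubinstein, and Y. Singer. An exponential speedup in parallel running time for submodular maximization without loss in approximation. *SODA*, 2019.

[BRS19b] E. Balkanski, A. Rubinstein, and Y. Singer. An optimal approximation for submodular maximization under a matroid constraint in the adaptive complexity model. *STOC*, 2019.

[BS18] E. Balkanski and Y. Singer. The adaptive complexity of maximizing a submodular function. *STOC*, 2018.

[BV14] A. Badanidiyuru and J. Vondrák. Fast algorithms for maximizing submodular functions. *SODA*, 2014.

[CCPV11] G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM Journal on Computing*, 40(6), 2011.

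[Cla95] K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42(2), 1995.

[CQ19] C. Chekuri and K. Quanrud. Submodular function maximization in parallel via the multilinear relaxation. *SODA*, 2019.

[DKP24] S. Dughmi, Y. H. Kalayci, and N. Patel. Limitations of stochastic selection problems with pairwise independent priors. *STOC*, 2024.

[EN19] A. Ene and H. L. Nguyen. Submodular maximization with nearly-optimal approximation and adaptivity in nearly-linear time. *SODA*, 2019.

[FMZ19] M. Fahrbach, V. Mirrokni, and M. Zadimoghaddam. Submodular maximization with nearly optimal approximation, adaptivity and query complexity. *SODA*, 2019.

[HRSV00] D. Hammer, A. Romashchenko, A. Shen, and N. Vereshchagin. Inequalities for Shannon entropy and Kolmogorov complexity. *Journal of Computer and System Sciences*, 60(2), 2000.

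[LLV20] W. Li, P. Liu, and J. Vondrák. A polynomial lower bound on adaptive complexity of submodular maximization. *STOC*, 2020.

[NW78] G. Nemhauser and L. Wolsey. Best algorithms for approximating the maximum of a submodular set function. *Mathematics of Operations Research*, 3(3), 1978.

[NWF78] G. Nemhauser, L. Wolsey, and M. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 14, 1978.

[Raz92] A. Razborov. On submodular complexity measures. In *Boolean Function Complexity*, Cambridge University Press, 1992.

[Val84] L. Valiant. Short monotone formulae for the majority function. *Journal of Algorithms*, 5(3), 1984.

## Appendix

## A Missing Analysis from Section 3

*Proof of Proposition 4.* Let $b=\log_2n$. Let $C(\cdot)$ denote Kolmogorov complexity conditioned on $n$ and on the table that maps seeds to outputs, with sets encoded as sorted lists. We use the standard inequality
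$$C(x,y,z)+C(x)\le C(x,y)+C(x,z)+O(\log(|x|+|y|+|z|)),$$
whose constant does not depend on the condition (see [HRSV00]).

An element of a set of size at most $b$ can be singled out with $O(\log b)$ bits. So there is a $\lambda=\Theta(\log b)$, independent of the table, such that whenever $|S|\le b-2$ and $a,a'\notin S$ are distinct,
$$C(S\cup\{a,a'\})+C(S)\le C(S\cup\{a\})+C(S\cup\{a'\})+\lambda,\qquad C(S)\le C(S\cup\{a\})+\lambda.$$

**The function.** Let $\eta=1/32$, $L=\lfloor\eta b/\lambda\rfloor$ and $T=\eta bL/2$. For $|S|\le L$, define
$$g(S)=C(S)-C(\emptyset)+\sum_{i=1}^{|S|}(2\eta b-\lambda i).$$
Each term of the sum is at least $\eta b\ge\lambda$, and consecutive terms decrease by $\lambda$. Hence $g$ is monotone and has decreasing marginal contributions on sets of size at most $L$. Moreover, $g(S)\ge T$ when $|S|\ge L-1$.

Let $f(S)=\min\{g(S),T\}$ for $|S|\le L$, and $f(S)=T$ otherwise. This function is normalized and monotone. It is also submodular. Indeed, the inequality $f_S(a)\ge f_{S\cup\{a'\}}(a)$ is preserved by truncation when $|S|\le L-2$, and both sides vanish when $|S|\ge L-1$.

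**A truly random set.** Choose $p=2^{-j}$ such that $\mu=pn\in(\eta L/2,\eta L]$, and let $U=U(p)$. With probability $1-o(1)$, we have $\mu/2\le|U|\le2\mu$ and, by counting descriptions,
$$C(U)\ge\log_2\binom n{|U|}-\mu\ge(1-o(1))\frac{\mu b}2.$$
Since $T\ge\mu b/2$, it follows that $\mathbb E[f(U)]\ge\mu b/4$.

**The generator.** If $Q$ has seed length $\sigma$, then $C(Q)\le\sigma+O(1)$. Thus $f(Q)\le\sigma+O(1)+2\eta b|Q|$, and this bound also holds when $|Q|>L$. Taking expectations,
$$\frac{\mu b}8\le\mathbb E[f(Q)]\le\sigma+O(1)+\frac{\mu b}{16}.$$
Therefore $\sigma=\Omega(\mu b)=\Omega(\log^2n/\log\log n)$. □
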